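\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathfrak{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hp}{\mathfrak{h}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\loc}{\mathtt{loc}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\name}{\mathtt{name}}
\newcommand{\tree}{\mathtt{tree}}
\newcommand{\has}{\mathtt{has}}
\newcommand{\start}{\mathtt{start}}
\newcommand{\mon}{\mathtt{mon}}
\newcommand{\Side}{\mathit{Side}}
\newcommand{\Pt}{\texttt{P}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{Entailment Problems of Intermediate Complexity in Separation Logic under the Exponential Time Hypothesis}
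\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study entailment between quantifier-free symbolic heaps of Separation Logic when the set of inductive rules is fixed. Echenim and Peltier showed that, for their deterministic \Pt-rules, the problem is polynomial if the rules contain no disequations between data, and can be co-NP-hard otherwise. We show that there is no dichotomy between these two complexities, unless all of NP is decidable in subexponential time.

With every finite family of forbidden equality patterns in sequences of distinct tuples, we associate a fixed deterministic set of \Pt-rules whose entailment problem is governed by the extremal function of the family. This gives, for each integer $k\ge2$, a problem decidable in time $2^{O(\log^k n)}$. It also gives a problem decidable in time $n^{O(\alpha(n))}$, where $\alpha$ is the inverse Ackermann function. These upper bounds are unconditional and hold for all sequents over the rules. Under the Exponential Time Hypothesis, they are optimal up to the constant in the exponent.
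\end{abstract}

\section{Introduction}

Separation Logic (SL) \cite{IO,Rey} describes the memory of a program by combining assertions about disjoint regions. The atom $x\mapsto(y_1,\dots,y_l)$ describes one cell, and $\phi*\psi$ describes a heap that splits into a model of $\phi$ and a model of $\psi$. Unbounded structures are specified by inductive rules. For instance, the following rules define binary trees, and binary trees in which the value $a$ occurs on every branch:
\begin{equation}\label{eq:trees}
\begin{array}{lcl}
\tree(x)&\Leftarrow&x\mapsto()\\
\tree(x)&\Leftarrow&x\mapsto(b,y_1,y_2)*\tree(y_1)*\tree(y_2)\\
\has(x,a)&\Leftarrow&x\mapsto(a,y_1,y_2)*\tree(y_1)*\tree(y_2)\\
\has(x,a)&\Leftarrow&(x\mapsto(b,y_1,y_2)*\has(y_1,a)*\has(y_2,a))\wedge b\not\approx a.
\end{array}
\end{equation}

Verification conditions are entailments between formulas built on such predicates. Entailment is undecidable for arbitrary rules \cite{AGHKO}. It is decidable, with doubly exponential complexity, for the bounded treewidth fragment \cite{IRS,EIP,MPZ}. Polynomial-time procedures have been given for list segments \cite{CHOPW} and for classes of compositional predicates \cite{CSW,LL}.

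Our starting point is the work of Echenim and Peltier \cite{EP} on \emph{deterministic \Pt-rules}, of which (\ref{eq:trees}) is an example. They prove that entailment is polynomial when arities and record lengths are bounded and the disequations in the rules compare only locations. They also show, by a reduction from graph coloring, that disequations between data can make it co-NP-hard.

A verifier usually checks many entailments against one library of predicates. It is therefore natural to fix the set of rules $\R$ and to ask on which side of this boundary its entailment problem $\Ent(\R)$ lies. There are reasons to expect that there are only two sides. A deterministic set of \Pt-rules behaves like a finite automaton with registers, and a counter-model is essentially a choice of equalities between the data variables of the sequent. The problem thus resembles constraint satisfaction, for which every fixed language is polynomial or NP-complete, both over finite domains \cite{Bul,Zhuk} and over an infinite domain with equality \cite{BK}.

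In the present paper we show that this expectation is wrong, under standard assumptions. Let $\F$ be a finite family of forbidden equality patterns. Let $\ex_\F(h)$ be the maximal length of a sequence of distinct $k$-tuples over $h$ symbols that avoids $\F$. We construct a deterministic set of \Pt-rules $\R_\F$ such that $\Ent(\R_\F)$ is decidable in time
\[
2^{O(\ex_\F(\log n))}\cdot n^{O(1)},
\]
and such that 3-SAT with $\ex_\F(h)$ variables can be expressed by sequents of size $2^{O(h)}$ (Theorem~\ref{th:main}). The consequences are as follows, where ETH is the Exponential Time Hypothesis \cite{IP}.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$, some fixed deterministic set of \Pt-rules has an entailment problem that is neither polynomial nor co-NP-hard.
\item Under ETH there are infinitely many inequivalent such problems: the complexity $2^{\Theta(\log^k n)}$ occurs for every integer $k\ge 2$. Under non-uniform ETH, every rational exponent greater than $1$ occurs.
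\item Under ETH the complexity $n^{\Theta(\alpha(n))}$ occurs, where $\alpha$ is the inverse Ackermann function.
\item Under ETH, for the families that we call linked, $\Ent(\R_\F)$ is polynomial if and only if $\ex_\F(h)=O(h)$. A classification of the tractable sets of rules would thus classify the linked families with at most linear extremal function.
\end{enumerate}

Padding 3-SAT easily produces languages with such complexities. The difficulty is that $\Ent(\R)$ contains \emph{all} sequents over $\R$. Nothing obliges a sequent to carry the padding. It may also share variables arbitrarily and use the auxiliary predicates on either side. Our rules deal with this by turning insufficient padding into a reason for invalidity. If a counter-model of a short sequent depends on too many choices, then undoing a few of these choices gives another counter-model. Minimal counter-models therefore depend on few choices and can be enumerated.

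The principle of bounding the support of a minimal solution comes from work on programs over finite monoids \cite{BMMTT}. The closest results we know are those of Idziak, Kawa{\l}ek and Krzaczkowski \cite{IKK}, who exhibit satisfiability problems over fixed finite algebras with superpolynomial lower bounds under ETH. Their quasi-polynomial upper bounds depend on a conjectured circuit lower bound, whereas our upper bounds are unconditional. The non-dichotomy theorems of \cite{FV,BG} encode arbitrary computations and apply Ladner's theorem \cite{Lad}. They need only $\mathrm{P}\ne\mathrm{NP}$, an assumption from which we do not obtain our results. To our knowledge, no entailment problem of intermediate complexity was previously known in SL.

Section~\ref{sec:def} gives the definitions and Section~\ref{sec:rules} constructs the rules. Section~\ref{sec:lower} contains the reduction from 3-SAT. The decision procedure is described in Section~\ref{sec:proc} and analyzed in Section~\ref{sec:prop}. The four consequences above are derived in Section~\ref{sec:cons}.

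\section{Definitions}\label{sec:def}

We write $[h]$ for $\{1,\dots,h\}$. Logarithms are in base $2$.

\subsection{Syntax}

We use the framework of \cite{EP} with no constants and three sorts: the sort $\loc$ of locations and two \emph{data} sorts, $\val$ and $\name$. A \emph{spatial atom} is a points-to atom $x\mapsto(\vec y)$ or a predicate atom $p(x,\vec u)$. The variable $x$ has sort $\loc$ and is the \emph{root} of the atom, and $\vec y$ is a \emph{record}. A \emph{symbolic heap} is the conjunction of a separating conjunction of spatial atoms with equations $u\approx v$ and disequations $u\not\approx v$ between variables of the same sort. It contains no quantifiers.

\begin{definition}[\cite{EP}]
A \emph{\Pt-rule} has the form
\[
p(x,\vec u)\Leftarrow \bigl(x\mapsto(\vec y)*q_1(z_1,\vec v_1)*\dots*q_m(z_m,\vec v_m)\bigr)\wedge\xi .
\]
Its \emph{parameters} $x,\vec u$ are pairwise distinct. All its other variables occur in $\vec y$ and are called \emph{existential}. The $z_i$ are pairwise distinct and are exactly the existential variables of sort $\loc$. The formula $\xi$ is a conjunction of disequations, each involving an existential variable.

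A finite set of \Pt-rules is \emph{deter\-min\-is\-tic} if, for any two distinct rules with the same head symbol, renamed apart, no assignment makes their parameters equal, makes their records equal, and satisfies the disequations of both.
\end{definition}

Records of different lengths or sorts are never equal. The \emph{width} of a set of rules is the maximum of its arities and record lengths. A predicate is \emph{productive} if it has a rule that calls only productive predicates (an inductive definition).

\subsection{Semantics}

Each sort has a countably infinite domain. A \emph{store} $s$ maps variables to values of their sort, and a \emph{heap} $\hp$ is a finite partial map from locations to tuples of values. The pair $(s,\hp)$ satisfies $x\mapsto(\vec y)$ if $\hp$ consists of the single cell mapping $s(x)$ to $s(\vec y)$. It satisfies $\phi*\psi$ if $\hp$ is the disjoint union of heaps satisfying $\phi$ and $\psi$. Predicates denote the least relations closed under the rules.

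A \emph{sequent} $\lambda\vdash\gamma$ is a pair of symbolic heaps. It is \emph{valid} if every model of $\lambda$ is a model of $\gamma$. For a fixed set of rules $\R$, the problem $\Ent(\R)$ asks whether a given sequent over the predicates of $\R$ is valid. We denote the size of the sequent by $n\ge2$.

\subsection{Arboreal Rules and Runs}

All the rules that we construct have the following restricted form.

\begin{definition}
A deterministic set of \Pt-rules is \emph{arboreal} if:
\begin{enumerate}
\item in each rule, $x$ is the only parameter of sort $\loc$, and the fields of sort $\loc$ in the record are $z_1,\dots,z_m$, each occurring once;
\item each disequation relates two distinct data variables;
\item each predicate is productive and has a rule with $m\ge1$.
\end{enumerate}
\end{definition}

A \emph{call} $q(\vec a)$ consists of a predicate and values for its data parameters. A heap satisfies this call \emph{at} $\ell$ if it satisfies $q(x,\vec u)$ when $x,\vec u$ take the values $\ell,\vec a$.

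\begin{proposition}\label{prop:basic}
Let the rules be arboreal, let $q(\vec a)$ be a call and let $\ell$ be a location.
\begin{enumerate}
\item In a heap satisfying $q(\vec a)$ at $\ell$, every stored location is allocated and the pointers form a tree rooted at $\ell$. Within any larger heap, this heap is thus the part reachable from $\ell$.
\item There is such a heap in which the cell at $\ell$ stores a location. Its locations other than $\ell$, and its data values other than those in $\vec a$, can be chosen outside any given finite set.
\end{enumerate}
\end{proposition}
\begin{proof}
The first assertion follows by induction on the derivation. For the second, unfold $q$ by a rule with $m\ge1$ and complete the unfolding using productivity. Give all existential variables fresh, pairwise distinct values. This satisfies every disequation.
\end{proof}

We write $p(\vec a)\sqsubseteq q(\vec b)$ if every heap satisfying $p(\vec a)$ at some location satisfies $q(\vec b)$ there. The semantics is invariant under permutations of each domain, so this relation depends only on $p$, $q$ and the equalities among $\vec a,\vec b$. For fixed rules it is therefore given by a finite table, which an algorithm may contain.

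A \emph{tree formula} with root $x$ is either a predicate atom with root $x$, or a formula $x\mapsto(\vec y)*T_1*\dots*T_m$, where the $T_i$ are tree formulas whose roots are the $m\ge0$ fields of sort $\loc$ in $\vec y$. All its atoms must have distinct roots. We view it as a tree whose vertices are the atoms. A \emph{valuation} is a store restricted to data variables.

\begin{definition}
Let the rules be arboreal, let $T$ be a tree formula with root $x$, and let $s$ be a valuation. The \emph{run} of $q(x,\vec u)$ on $T$ under $s$ assigns the call $q(s(\vec u))$ to the root atom and proceeds downwards.
\begin{itemize}
\item At a points-to atom with call $r(\vec a)$, it looks for a rule of $r$ whose record and disequations match the data of the atom under $s$, the data parameters being $\vec a$. By determinism there is at most one. If there is none, the run \emph{fails} at this atom. Otherwise each child receives the corresponding call from the body of the rule.
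\item At a predicate atom $p(y,\vec v)$ with call $r(\vec a)$, it \emph{fails} if $p(s(\vec v))\not\sqsubseteq r(\vec a)$.
\end{itemize}
The run fails if it fails at some atom.
\end{definition}

\begin{lemma}\label{lem:run}
Let $s$ be a store that is injective on the roots of the atoms of $T$. The run under $s$ fails iff there is a heap $\hp$ such that $(s,\hp)$ satisfies $T$ but not $q(x,\vec u)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:basic}(1), in a model of $T$ the heap of each subtree of $T$ is the part reachable from its root. By the same proposition, this is the only part that can satisfy a call at that root. Hence the heap of a subtree starting with a points-to atom satisfies a call iff a rule matches this atom and the heaps of the children satisfy the resulting calls. It follows by induction that a model of $T$ satisfies $q(x,\vec u)$ iff the run fails at no points-to atom and the heap of each predicate atom satisfies the call assigned to it. All predicate atoms have models, and these can be chosen independently and made disjoint by renaming locations. The result follows.
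\end{proof}

\subsection{Forbidden Patterns}

Fix a \emph{dimension} $k\ge1$. A \emph{pattern} of length $r\ge0$ assigns a set $\tau(i,j)\subseteq[k]$ to each pair $1\le i<j\le r$. The \emph{type} of a sequence $\vec a_1,\dots,\vec a_r$ of $k$-tuples is the pattern in which $\tau(i,j)$ is the set of coordinates where $\vec a_i$ and $\vec a_j$ agree. Prefixes and suffixes of a pattern are obtained by restricting it to its first or last indices.

\begin{definition}
A \emph{family} is a finite set $\F$ of patterns of length at least $2$ that contains the type $\rho$ of two equal tuples. A sequence is \emph{$\F$-free} if none of its subsequences, contiguous or not, has its type in $\F$. We denote by $\ex_\F(h)$ the maximal length of an $\F$-free sequence over $[h]^k$. Non-integer arguments are rounded down.
\end{definition}

Since $\rho\in\F$, we have $\ex_\F(h)\le h^k$. The function $\ex_\F$ is nondecreasing. Splitting $[ch]^k$ into $c^k$ cubes of side $h$ shows that, for every positive integer $c$,
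\begin{equation}\label{eq:reg}
\ex_\F(ch)\le c^k\,\ex_\F(h).
\end{equation}

\section{The Rules Associated with a Family}\label{sec:rules}

From now on, $\F$ is a fixed family of dimension $k$, and $K$ is the maximal length of its patterns. We use four kinds of records, which differ in their lengths or sorts:
\[
\begin{array}{ll}
\emph{end} & ()\\
\emph{node} & (b,y_1,y_2)\\
\emph{clause} & (u_1,v_1,u_2,v_2,u_3,v_3,x')\\
\emph{choice} & (z,t,f,\vec b^0,\vec b^1,\dots,\vec b^K,y_1,\dots,y_k,x').
\end{array}
\]
Here $x'$ and the $y_i$ are locations, $u_i,v_i,z,t,f$ have sort $\val$, $b$ is a name, and each $\vec b^o$ is a $k$-tuple of names.

Clause and choice cells form a list linked by $x'$. In a choice cell, $\vec b^0$ is the \emph{label} and $y_1,\dots,y_k$ point to \emph{side trees}. A choice cell is \emph{open} if $z$ differs from both $t$ and $f$. A clause cell is \emph{falsified} if $u_i=v_i$ for all three values of $i$.

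Intuitively, the rules monitor the open cells of the list. They reject the list in three situations: two consecutive open cells share a value; the labels of consecutive open cells form a forbidden pattern; or a coordinate of the last open label is missing from a branch of the corresponding side tree. The tuples $\vec b^1,\dots,\vec b^K$ are meant to be copies of the label. They allow the label to be compared with $K$ parameters without creating overlapping rules.

The predicates of $\R_\F$ are $\tree$ and $\has$, defined by (\ref{eq:trees}) with $a,b$ of sort $\name$, and the \emph{list predicates}. These are $\start$, and $\mon_\sigma$ for each pattern $\sigma$ of length $r\le K$. We denote the pattern of length $0$ by $\epsilon$. The predicates $\start$ and $\mon_\epsilon$ have no data parameters. For $r\ge1$, the data parameters of $\mon_\sigma$ are
\[
\vec w=(z',t',f',\vec a^1,\dots,\vec a^r).
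\]
They hold the three values of the last open cell and the labels of the last $r$ open cells, the most recent first. The pattern $\sigma$ records the comparisons between these labels, in list order.

In the rules below, $L(x,\vec w)$ ranges over the list predicates. For $L=\start$ we take $r=0$ and $\sigma=\epsilon$. We set
\[
\Side=\begin{cases}
\tree(y_1)*\dots*\tree(y_k)&\text{if } r=0,\\
\has(y_1,a^1_1)*\dots*\has(y_k,a^1_k)&\text{if } r\ge1.
\end{cases}
\]

\begin{description}
\item[(E)] Each $\mon_\sigma$ has the rule $\mon_\sigma(x,\vec w)\Leftarrow x\mapsto()$. The predicate $\start$ has no such rule.

\item[(C)] Each $\mon_\sigma$ has the rule
\[
\mon_\sigma(x,\vec w)\Leftarrow x\mapsto(u_1,v_1,u_2,v_2,u_3,v_3,x')*\mon_\sigma(x',\vec w).
\]
The predicate $\start$ has eight rules for clause records. They are obtained by choosing, for each $i$, either to write $u_i$ in place of $v_i$ or to add $u_i\not\approx v_i$. The rule with no disequation calls $\mon_\epsilon(x')$, and the other seven call $\start(x')$.

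\item[(N)] Each list predicate has the two rules
\begin{align*}
L(x,\vec w)&\Leftarrow \bigl(x\mapsto(z,z,f,\vec b,\dots,\vec b,\vec y,x')*\Side*L(x',\vec w)\bigr)\wedge z\not\approx f,\\
L(x,\vec w)&\Leftarrow \bigl(x\mapsto(z,t,z,\vec b,\dots,\vec b,\vec y,x')*\Side*L(x',\vec w)\bigr)\wedge z\not\approx t.
\end{align*}

\item[(O)] Let $\sigma^+$ be any pattern of length $r+1$ that has $\sigma$ as a prefix and has no suffix in $\F$. Let $\sigma'$ be its suffix of length $r'=\min(r+1,K)$. There is a rule
\begin{multline*}
L(x,\vec w)\Leftarrow\bigl(x\mapsto(z,t,f,\vec b^0,\dots,\vec b^K,\vec y,x')*\Side\\
*\mon_{\sigma'}(x',z,t,f,\vec b^0,\vec a^1,\dots,\vec a^{r'-1})\bigr)\wedge\xi .
\end{multline*}
The formula $\xi$ contains $z\not\approx t$ and $z\not\approx f$. If $r\ge1$, it also states that each of $z,t,f$ differs from each of $z',t',f'$. Finally, let $o\in[r]$ and $c\in[k]$. If $c\in\sigma^+(r+1-o,r+1)$, the parameter $a^o_c$ is written in place of the field $b^o_c$. Otherwise $\xi$ contains $b^o_c\not\approx a^o_c$.
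\end{description}

\begin{proposition}
The set $\R_\F$ is arboreal. In particular, it is a deterministic set of \Pt-rules.
\end{proposition}
\begin{proof}
The conditions on the form of the rules hold by inspection. The predicates $\tree$ and $\mon_\sigma$ have a rule with no call, so they are productive, and hence so are $\has$ and $\start$.

Rules for different kinds of records do not overlap. Two rules for the same kind of record are always separated by an equality that one imposes and the other forbids. For $\has$, this is $b=a$. For the rules (C) of $\start$, it is some $u_i=v_i$. For the two rules (N), and for a rule (N) and a rule (O), it is $z=t$ or $z=f$. For two rules (O), it is some $b^o_c=a^o_c$.
\end{proof}

We will use the following observation, which is immediate from the rules.
\begin{quote}
($\dagger$) Along a run, a call to $\mon_\sigma$ changes only at open cells. Consider two open cells, the second being the $o$-th open cell after the first, where $o\le K$. The entry recorded for them in the pattern is the set of coordinates where the tuple $\vec b^o$ of the second agrees with the label of the first.
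\end{quote}

\section{Lower Bounds}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Given a 3-CNF formula $\Phi$ with $d\ge1$ variables and an $\F$-free sequence $\vec a_1,\dots,\vec a_d$ over $[h]^k$, one can construct in time $2^{O(h)}|\Phi|^{O(1)}$ a sequent $\lambda\vdash\start(x)$ that is valid iff $\Phi$ is unsatisfiable. The formula $\lambda$ contains no predicate atom.
\end{lemma}
\begin{proof}
We use variables $\nu_1,\dots,\nu_h$ of sort $\name$. For each Boolean variable $X_i$, we use variables $z_i,t_i,f_i$ of sort $\val$. The spatial part of $\lambda$ is a tree formula with root $x$. Its list consists of $d$ choice atoms, then one clause atom for each clause of $\Phi$, then an end atom.

The $i$-th choice atom starts with $z_i,t_i,f_i$. Its label and all the copies are the tuple obtained from $\vec a_i$ by replacing each symbol $j$ with $\nu_j$. Each of its side trees is a complete binary tree with $h$ levels of node atoms followed by end atoms. The node atoms at level $j$ carry the name $\nu_j$.

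In a clause atom, the literal $X_i$ is represented by the pair $(z_i,f_i)$, and the literal $\neg X_i$ by $(z_i,t_i)$.

The disequations of $\lambda$ state that the $\nu_j$ are pairwise distinct, that $t_i\not\approx f_i$, and that each of $z_i,t_i,f_i$ differs from each of $z_j,t_j,f_j$ when $i\ne j$. The time bound is clear.

Let $s$ be any valuation satisfying these disequations, and consider the run of $\start(x)$.
\begin{itemize}
\item It does not fail at a clause atom, since the rules (C) cover all cases.
\item It does not fail in a side tree, since every $\nu_j$ occurs on every branch.
\item It does not fail at a choice atom that is not open. Exactly one of $z_i=t_i$ and $z_i=f_i$ holds, so a rule (N) applies.
\item It does not fail at an open atom. The values of this atom differ from those of all earlier choice atoms. By ($\dagger$), the pattern $\sigma^+$ determined by the comparisons is the type of a subsequence of $\vec a_1,\dots,\vec a_d$. It thus has no suffix in $\F$, and a rule (O) applies.
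\end{itemize}
Hence the run fails iff it reaches the end of the list with the call $\start$. This happens iff no choice atom is open and no clause atom is falsified.

If no choice atom is open, let $X_i$ be true when $s(z_i)=s(t_i)$ and false when $s(z_i)=s(f_i)$. Every Boolean assignment arises in this way, and a clause atom is falsified iff the corresponding clause is false. We conclude by Lemma~\ref{lem:run}.
\end{proof}

\section{Decision Procedure}\label{sec:proc}

\subsection{Reduction to Tree Formulas}

A \emph{core instance} consists of a tree formula $T$ with root $x$, a conjunction $\xi$ of disequations between data variables, and a predicate atom $q(x,\vec u)$. A valuation \emph{refutes} the instance if it satisfies $\xi$ and the run of $q(x,\vec u)$ on $T$ under it fails. For fixed rules, this can be tested in polynomial time.

\begin{lemma}\label{lem:core}
Let $\R$ be a fixed arboreal set of rules. Given a sequent, one can in polynomial time either decide its validity, or compute core instances such that the sequent is invalid iff one of them is refuted by some valuation. Their tree formulas have at most $n$ atoms.
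\end{lemma}
\begin{proof}
Let the sequent be $\lambda\vdash\gamma$. We eliminate the equations of $\lambda$ by substitution on both sides. If $\lambda$ then contains $u\not\approx u$, or two atoms with the same root, the sequent is valid.

Otherwise, take any store that satisfies the disequations of $\lambda$ and is injective on the roots of $\lambda$. Call a location \emph{named} if it is the value of a variable of the sequent. By Proposition~\ref{prop:basic}(2), $\lambda$ has a model with this store in which the heap of each predicate atom stores a location in its root cell and stores no named location. We call such a model \emph{plain}.

Consider an equation or disequation of $\gamma$. It holds in all models of $\lambda$ if it has the form $u\approx u$, if it occurs in $\lambda$ up to symmetry, or if it is a disequation between two distinct roots of $\lambda$. In every other case it is false in a plain model, whose store is either injective or identifies only the two variables concerned. We may thus assume that $\gamma$ contains only spatial atoms.

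Suppose that the sequent is valid, and consider a plain model $(s,\hp)$ of $\lambda$ with $s$ injective. Its named allocated locations are exactly the values of the roots of $\lambda$. A points-to atom of $\gamma$ describes a cell that stores only named locations. This cell must come from a points-to atom of $\lambda$, and the two atoms are identical because $s$ is injective. For a predicate atom $q(x,\vec u)$ of $\gamma$, Proposition~\ref{prop:basic}(1) shows that the atoms of $\lambda$ reachable from $x$ form a tree formula $T_x$, whose heap is the one that satisfies $q(x,\vec u)$. Hence the points-to atoms of $\gamma$ and the formulas $T_x$ partition the spatial atoms of $\lambda$.

This last condition is syntactic and can be checked in polynomial time. If it fails, the sequent is invalid. If it holds, Proposition~\ref{prop:basic}(1) shows that a model of $\lambda$ satisfies $\gamma$ iff the heap of each $T_x$ satisfies the corresponding atom $q(x,\vec u)$. We output the instances $(T_x,\xi,q(x,\vec u))$, where $\xi$ consists of the data disequations of $\lambda$. Their correctness follows from Lemma~\ref{lem:run}. Indeed, any valuation satisfying $\xi$ extends to a store that is injective on location variables. With this store, any model of $T_x$ extends to a model of $\lambda$, up to a renaming of internal locations.
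\end{proof}

\subsection{The Algorithm}

We now fix a core instance $(T,\xi,q(x,\vec u))$ over $\R_\F$ with at most $n$ atoms. Whether a valuation refutes it depends only on the equalities that the valuation induces between the data variables of the instance. We therefore identify valuations that induce the same equalities. A valuation $s'$ \emph{refines} $s$ if every equality true under $s'$ is true under $s$. The valuation \emph{generated} by a set of equations is the finest one that satisfies them.

Refinement preserves $\xi$, and an atom that is open under $s$ remains open under every refinement of $s$.

If $q$ is a list predicate, the \emph{spine} $e_1,\dots,e_m$ is the maximal sequence of clause and choice atoms obtained by starting at the root of $T$ and following the last field. We denote by $e_{m+1}$ the atom at which this process stops. If $q$ is $\tree$ or $\has$, the spine is empty and $e_1$ is the root atom.

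A choice atom with first fields $z,t,f$ is \emph{loose} if the variable $z$ is syntactically different from both $t$ and $f$. An atom that is not loose is never open.

Let $w$ be the width of $\R_\F$, and set
\[
\kappa=(K+5)w,\qquad H=\lfloor\log n\rfloor+w.
\]
The algorithm enumerates all \emph{candidates}. A candidate consists of a possibly empty interval $J$ of the spine, a set $O$ of at most $K$ atoms of $J$, and a set $E$ of equations involving at most $\kappa$ data variables in total. Removing $O$ splits $J$ into at most $K+1$ intervals, called \emph{segments}. Each candidate is processed as follows.
\begin{enumerate}
\item For each segment, list the labels of its loose atoms under the valuation generated by $E$, omitting the last one. Discard the candidate unless each of these lists is $\F$-free and has at most $H$ distinct values in each coordinate.
\item For each loose atom in $J\setminus O$, choose one of the two equations $z\approx t$ and $z\approx f$. For every combination of choices, test whether the valuation generated by $E$ and the chosen equations refutes the instance.
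\end{enumerate}
The algorithm succeeds if one of these tests does.

\section{Properties of the Decision Procedure}\label{sec:prop}

\subsection{Soundness}

The algorithm succeeds only after checking that some valuation refutes the instance. It is therefore sound.

\subsection{Completeness}

We first show that a failure depends only on a bounded number of variables and on which atoms are open in one interval.

\begin{lemma}\label{lem:cert}
Let $s$ be a refuting valuation. There are an interval $J$ of the spine and a set $X$ of at most $\kappa$ variables such that:
\begin{enumerate}
\item the run under $s$ applies a rule at every atom of $J$, and at most $K$ atoms of $J$ are open under $s$;
\item every refinement $s'$ of $s$ that induces the same equalities on $X$, and has the same open atoms in $J$, is refuting.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be an atom at which the run under $s$ fails. Let $e_{j+1}$ be the last of $e_1,\dots,e_{m+1}$ on the path from the root to $g$. The run applies a rule at each of $e_1,\dots,e_j$. Below $e_{j+1}$, all the calls on this path are to $\tree$ or $\has$.

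Let $J$ be the shortest suffix of $e_1,\dots,e_j$ that contains $K$ open atoms, or the whole sequence if there are fewer. The first assertion then holds. Let $X$ consist of the data variables of:
\begin{itemize}
\item the tuple $\vec u$ and the atoms $e_{j+1}$ and $g$;
\item the open atoms of $J$;
\item the first falsified clause atom among $e_1,\dots,e_j$, if there is one;
\item the atom on the path to $g$ at which the first rule of $\has$ is applied, if there is one.
\end{itemize}
We leave out points-to atoms whose record is of none of the four kinds, since every call fails at such an atom under every valuation. Thus $|X|\le\kappa$.

Let $s'$ be as in the second assertion. It satisfies $\xi$. If its run fails at a proper ancestor of $g$, we are done, so assume that it does not. We claim that both runs reach $e_{j+1}$ with the same predicate, applied to the values of the same variables of $X$.

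If $J$ contains $K$ open atoms, these are the last $K$ open atoms before $e_{j+1}$ under both valuations. The arguments of the call are fields of these atoms. By ($\dagger$), its pattern is determined by equalities between their fields. All these fields are in $X$, so the claim holds.

Otherwise $J$ is the whole sequence $e_1,\dots,e_j$. The call then changes only at open atoms, and possibly from $\start$ to $\mon_\epsilon$ at the first falsified clause atom. The open atoms are the same in both runs, and the comparisons made there involve only $X$. The first falsified clause atom is also the same: its variables are in $X$, and refinement cannot falsify a new clause atom. The claim follows.

At $e_{j+1}$, both runs now fail or both apply the same rule. Further down the path, calls to $\tree$ ignore data. A name that differs from the argument of $\has$ under $s$ also differs from it under $s'$. If the two are equal at some atom of the path under $s$, the first such equality is between variables of $X$ and is preserved. Hence both runs reach $g$ with the same predicate applied to the same variables of $X$, and the run under $s'$ fails at $g$.
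\end{proof}

A refuting valuation is \emph{minimal} if none of its proper refinements is refuting. The next lemma is the central step of the proof.

\begin{lemma}\label{lem:few}
Let $s$ be a minimal refuting valuation. Let $I$ be an interval of the spine that contains no open atom under $s$, and at each atom of which the run under $s$ applies a rule. Let $g_1,\dots,g_\ell$ be the loose atoms of $I$ in list order, and let $\vec\beta_1,\dots,\vec\beta_\ell$ be their labels under $s$. Then:
\begin{enumerate}
\item the sequence $\vec\beta_1,\dots,\vec\beta_\ell$ is $\F$-free;
\item the tuples $\vec\beta_1,\dots,\vec\beta_{\ell-1}$ have at most $H$ distinct values in each coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
At each choice atom of $I$, the rule applied under $s$ is a rule (N). Thus exactly one of $z=t$ and $z=f$ holds there, and all the copies are equal to the label.

Let $z_i$ be the first field of $g_i$. For a nonempty set $B\subseteq[\ell]$, let $s_B$ be obtained from $s$ by giving each variable in $\{z_i\mid i\in B\}$ a fresh value of its own. We write $s_i$ for $s_{\{i\}}$. Variables of sort $\name$ keep their values.

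Since $g_i$ is loose and not open under $s$, the variable $z_i$ shares its value under $s$ with another variable. So $s_B$ is a proper refinement of $s$. It satisfies $\xi$, and the minimality of $s$ gives:
\begin{equation}\label{eq:nofail}
\text{the run under $s_B$ does not fail.}
\end{equation}

\emph{Claim: the open atoms of $I$ under $s_B$ are exactly the $g_i$ with $i\in B$.}

These atoms are open because they are loose. For the converse, consider first $B=\{i\}$. An atom of $I$ that is open under $s_i$ was not open under $s$, so it contains $z_i$ among its first three fields. If there were two such atoms, then two consecutive open atoms of the spine would share the value $s_i(z_i)$. No rule would apply at the second, contradicting (\ref{eq:nofail}).

Now let $B$ be arbitrary, and let $e$ be an atom of $I$ that is open under $s_B$. Exactly one of its equalities $z=t$ and $z=f$ holds under $s$, and this equality is false under $s_B$. It therefore relates two distinct variables, one of which is some $z_i$ with $i\in B$. Then $e$ is already open under $s_i$, so $e=g_i$. This proves the claim.

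\emph{First assertion.} Suppose that the subsequence indexed by $B$ has a type $\tau\in\F$. Then $|B|\le K$. By the claim, the atoms $g_i$ with $i\in B$ are consecutive open atoms under $s_B$. Their copies are equal to their labels. By ($\dagger$), the pattern $\sigma^+$ determined by the comparisons at the last of these atoms has $\tau$ as a suffix. No rule (O) applies there, contradicting (\ref{eq:nofail}).

\emph{Second assertion.} We may assume $\ell\ge2$. Fix $c\in[k]$ and consider the $c$-th side tree of $g_\ell$. Starting at its root, and as long as the current atom is a node atom, move to a child whose subtree has the fewest atoms. Each step at least halves the number of atoms. The resulting branch thus contains at most $\lfloor\log n\rfloor$ node atoms, followed by an atom $g^*$ that is not a node atom. This branch does not depend on the valuation.

Let $i<\ell$, and let $a$ be the $c$-th coordinate of $\vec\beta_i$. By the claim, $g_i$ is the last open atom before $g_\ell$ under $s_i$. The run under $s_i$ therefore assigns the call $\has(a)$ to the root of the side tree.

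Suppose that no node atom of the branch carries the name $a$. Then $g^*$ also receives the call $\has(a)$. The rules of $\has$ match only node atoms. So, by (\ref{eq:nofail}), $g^*$ is a predicate atom $p(y,\vec v)$ with $p(s_i(\vec v))\sqsubseteq\has(a)$. Every heap satisfying $\has(a)$ stores $a$. If $a$ did not occur in $s_i(\vec v)$, Proposition~\ref{prop:basic}(2) would give a heap that satisfies $p(s_i(\vec v))$ and does not store $a$. Hence $a$ is the value of a name in $\vec v$.

In all cases, $a$ is the value under $s$ of one of at most $\lfloor\log n\rfloor+w=H$ variables, and these variables do not depend on $i$.
\end{proof}

\begin{lemma}\label{lem:complete}
If the instance has a refuting valuation, then the algorithm succeeds.
\end{lemma}
\begin{proof}
Let $s$ be a minimal refuting valuation, and let $J$ and $X$ be given by Lemma~\ref{lem:cert}. Let $O$ be the set of open atoms of $J$, and let $E$ be the set of equations between variables of $X$ that hold under $s$. Then $(J,O,E)$ is a candidate.

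For each loose atom of $J\setminus O$, choose the equation $z\approx t$ or $z\approx f$ that holds under $s$. Let $s'$ be generated by these equations and $E$. The valuation $s'$ refines $s$, induces the same equalities on $X$, and has the same open atoms in $J$. It is refuting by Lemma~\ref{lem:cert}, so $s'=s$ by minimality.

The chosen equations have sort $\val$. Hence $s$ induces the same equalities between names as the valuation generated by $E$. By Lemma~\ref{lem:few}, applied to each segment, the candidate passes Step~1. Step~2 then tests $s$ and succeeds.
\end{proof}

\subsection{Complexity}

We can now state the main result. All implicit constants depend only on $\F$.

\begin{theorem}\label{th:main}
For every family $\F$, the set $\R_\F$ is a deterministic set of \Pt-rules with the following properties.
\begin{enumerate}
\item $\Ent(\R_\F)$ is in co-NP and is decidable in time $2^{O(\ex_\F(\log n))}\cdot n^{O(1)}$.
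\item Given a 3-CNF formula $\Phi$ with $d$ variables and an $\F$-free sequence of length $d$ over $[h]^k$, one can construct in time $2^{O(h)}|\Phi|^{O(1)}$ a sequent over $\R_\F$ that is valid iff $\Phi$ is unsatisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
The second assertion is Lemma~\ref{lem:lower}. By Lemma~\ref{lem:core}, a refuting valuation is a polynomial certificate of invalidity, which gives membership in co-NP.

To decide validity, we run the algorithm on each core instance. This is correct by soundness and Lemma~\ref{lem:complete}. There are polynomially many candidates, and Step~1 takes polynomial time because $K$ is fixed. If a candidate passes Step~1, each of its lists becomes an $\F$-free sequence over $[H]^k$ once the values in each coordinate are renamed. Each segment thus has at most $\ex_\F(H)+1$ loose atoms, and Step~2 performs at most $2^{(K+1)(\ex_\F(H)+1)}$ polynomial-time tests. Finally, $\ex_\F(H)=O(\ex_\F(\log n))$ by (\ref{eq:reg}).
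\end{proof}

\section{Consequences}\label{sec:cons}

ETH states that, for some $\delta>0$, no algorithm decides the satisfiability of 3-CNF formulas $\Phi$ with $d$ variables in time $2^{\delta d}|\Phi|^{O(1)}$ \cite{IP}. \emph{Non-uniform ETH} is the same statement for circuits. A family $\F$ is \emph{constructible} if an $\F$-free sequence over $[h]^k$ of length $\Omega(\ex_\F(h))$ can be computed in time $2^{O(h)}$.

\begin{proposition}\label{prop:tight}
Suppose that $\ex_\F(h)/h\to\infty$. Assume either non-uniform ETH, or ETH and that $\F$ is constructible. Then $\Ent(\R_\F)$ is not decidable in time $2^{o(\ex_\F(\log n))}$.
\end{proposition}
\begin{proof}
For each $h$ we have an $\F$-free sequence over $[h]^k$ of length $\ell(h)=\Omega(\ex_\F(h))$, either computed or given as advice. Let $\Phi$ have $d$ variables. After removing duplicates, it has $O(d^3)$ clauses. Take the least $h$ such that $\ell(h)\ge d$. Since $d\le h^k$, the value $h$ tends to infinity with $d$. For large $d$, (\ref{eq:reg}) gives
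\[
\ex_\F(h)\le2^k\,\ex_\F(h-1)=O(\ell(h-1))=O(d).
\]
It follows that $h=o(d)$. Theorem~\ref{th:main}(2) produces, in time $2^{o(d)}$, a sequent of size $n=2^{O(h)}$. By (\ref{eq:reg}), $\ex_\F(\log n)=O(d)$. An algorithm with the stated running time would thus decide $\Phi$ in time $2^{o(d)}$.
\end{proof}

\subsection{Failure of the Dichotomy}

Let $\R_k$ be the set of rules associated with the family $\{\rho\}$ of dimension $k$. This family has extremal function $h^k$ and is clearly constructible.

\begin{corollary}\label{cor:hier}
For every $k\ge2$, $\Ent(\R_k)$ is decidable in time $2^{O(\log^kn)}$. Under ETH, it is not decidable in time $2^{o(\log^kn)}$. These problems are then neither polynomial nor co-NP-hard, and they are pairwise inequivalent under polynomial-time Turing reductions.
\end{corollary}
\begin{proof}
The bounds follow from Theorem~\ref{th:main} and Proposition~\ref{prop:tight}. The class of problems decidable in time $2^{O(\log^kn)}$ is closed under polynomial-time Turing reductions. Under ETH it contains neither 3-SAT nor $\Ent(\R_{k'})$ for any $k'>k$.
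\end{proof}

A weaker assumption suffices to rule out a dichotomy.

\begin{corollary}
Suppose that $\Ent(\R)$ is polynomial or co-NP-hard for every deterministic set of \Pt-rules $\R$. Then $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.
\end{corollary}
\begin{proof}
If some $\Ent(\R_k)$ is co-NP-hard, then every problem in NP is decidable in quasi-polynomial time. Otherwise all these problems are polynomial. Theorem~\ref{th:main}(2), with $h=\lceil d^{1/k}\rceil$, then solves 3-SAT in time $2^{O(d^{1/k})}|\Phi|^{O(1)}$ for every $k$. The conclusion follows from the NP-completeness of 3-SAT.
\end{proof}

\begin{corollary}
For every rational number $\theta>1$, there is a deterministic set of \Pt-rules whose entailment problem is decidable in time $2^{O(\log^\theta n)}$ and, under non-uniform ETH, not in time $2^{o(\log^\theta n)}$.
\end{corollary}
\begin{proof}
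The integer case is Corollary~\ref{cor:hier}. Otherwise write $\theta=\theta_0+j$, with $1<\theta_0<2$ and $j\in\mathbb N$. Bukh and Conlon \cite{BC} proved that there is a finite set of graphs $\mathcal G$ such that the maximal number of edges in an $h$-vertex graph with no subgraph in $\mathcal G$ is $\Theta(h^{\theta_0})$. We may assume that these graphs have no isolated vertices. The same estimate holds for bipartite graphs with two parts of size $h$, since every graph has a bipartite subgraph with at least half of its edges.

Take $k=j+2$, and read the first two coordinates of a tuple as an edge of a bipartite graph. Let $\F$ contain $\rho$ and the types of all sequences of distinct tuples that agree on the last $j$ coordinates and whose edges form a copy of a graph in $\mathcal G$. Then $\ex_\F(h)=\Theta(h^j\cdot h^{\theta_0})$. We conclude by Theorem~\ref{th:main} and Proposition~\ref{prop:tight}.
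\end{proof}

\subsection{The Boundary of Tractability}

A family is \emph{linked} if, for each of its patterns $\tau$, of length $r$, and each $i\in[r-1]$, there are indices $i'\le i<i''$ with $\tau(i',i'')\ne\emptyset$. For a linked family $\F$, a concatenation of $\F$-free sequences over pairwise disjoint sets of symbols is $\F$-free. Indeed, a subsequence that meets two of the pieces can be cut into two parts with no agreement between them.

\begin{corollary}
Assume ETH, and let $\F$ be linked. Then $\Ent(\R_\F)$ is polynomial iff $\ex_\F(h)=O(h)$.
\end{corollary}
\begin{proof}
If $\ex_\F(h)=O(h)$, then the bound of Theorem~\ref{th:main}(1) is polynomial. Otherwise, for each $C$ there is $h_0$ such that $\ex_\F(h_0)\ge Ch_0$. Fix a sequence witnessing this. By concatenating copies of it over disjoint sets of symbols, we compute an $\F$-free sequence of any length $d$ over $[h]^k$, where $h\le d/C+h_0$. If $\Ent(\R_\F)$ were polynomial, Theorem~\ref{th:main}(2) would solve 3-SAT in time $2^{cd/C}|\Phi|^{O(1)}$, with $c$ independent of $C$. For large $C$ this contradicts ETH.
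\end{proof}

Extremal functions can be very close to linear. A \emph{Davenport--Schinzel sequence of order $3$} is a word with no two equal adjacent letters and no subsequence $ababa$ with $a\ne b$. Hart and Sharir \cite{HS} proved that the maximal length $\lambda_3(h)$ of such a word over $h$ letters is $\Theta(h\,\alpha(h))$.

\begin{corollary}
There is a deterministic set of \Pt-rules whose entailment problem is decidable in time $n^{O(\alpha(n))}$ and, under ETH, not in time $n^{o(\alpha(n))}$.
\end{corollary}
\begin{proof}
Let $k=2$. Let $\F$ contain $\rho$, the types of all sequences of three pairs whose first coordinates read $aba$, and the types of all sequences of five pairs whose second coordinates read $ababa$, where $a\ne b$ in both cases. This family is linked. In an $\F$-free sequence, the entries with a given first coordinate are contiguous and have distinct second coordinates. So $\ex_\F(h)$ is the maximal length of a word over $[h]$ that has no subsequence $ababa$ and can be cut into at most $h$ blocks, each without repeated letters.

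In such a word, equal adjacent letters occur only across block boundaries. Merging them shows that $\ex_\F(h)\le\lambda_3(h)+h$.

Conversely, take a Davenport--Schinzel sequence of order $3$ over $[h]$, and start a new block at the first and at the last occurrence of each letter. This gives at most $2h$ blocks. Suppose that a block contains a letter $a$ twice. Some letter $b\ne a$ lies between these two occurrences. The first and last occurrences of $b$ start blocks, so they lie respectively before and after both occurrences of $a$. This gives the forbidden subsequence $babab$. Hence no block has a repeated letter, and $\lambda_3(h)\le\ex_\F(2h)$. It follows that $\ex_\F(h)=\Theta(h\,\alpha(h))$.

We use the standard fact that $\alpha(h^{1/3})$ and $\alpha(\log h)$ are $\Theta(\alpha(h))$. For $h_0=\lceil h^{1/3}\rceil$, a longest $\F$-free sequence over $[h_0]^2$ can be found by exhaustive search in time $2^{O(h^{2/3}\log h)}$. Concatenating $\lfloor h/h_0\rfloor$ disjoint copies gives a sequence of length $\Omega(h\,\alpha(h))$, so $\F$ is constructible. Since $\ex_\F(\log n)=\Theta(\alpha(n)\log n)$, Theorem~\ref{th:main} and Proposition~\ref{prop:tight} give the result.
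\end{proof}

\section{Conclusion}

Once deterministic \Pt-rules may contain disequations between data, the complexity of entailment for a fixed set of rules can be governed by an extremal function of combinatorics. Under ETH, this yields infinitely many complexities between polynomial time and co-NP-completeness, including $n^{\Theta(\alpha(n))}$. Tree-shaped structures and equality tests on data suffice. The hard instances have a predicate-free left-hand side and a single atom on the right-hand side.

Our rule sets are constructed for the purpose, and a dichotomy may still hold for narrower classes. Two further questions remain open. The first is whether intermediate entailment problems exist under the sole assumption $\mathrm P\ne\mathrm{NP}$. The second is whether, under ETH, one can decide from a deterministic set of \Pt-rules that its entailment problem is polynomial. Such a procedure would also decide whether a given linked family satisfies $\ex_\F(h)=O(h)$.

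\end{document}
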